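\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\def\ff{\mathbb{F}}
\def\tx{\tilde{x}}
\def\tA{\tilde{A}}
\def\kmA{\mathcal{A}}
\DeclareMathOperator{\lcm}{lcm}

\title{A Short Proof of the Orbit Length Theorem for\\ Periodic Feedback Shift Registers of Prime Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Anantharaman and Sule on non-singular linear systems over a finite field whose coefficients have prime period $N$. The theorem assumes that a Floquet transform exists and that the system matrices do not all agree on the initial state. It states that the orbit length is then $\lcm(T,N)$, where $T$ is the orbit length in the transformed system. The proof given here reads off the whole set of periods of the solution from two identities, and needs no auxiliary lemma or division into cases. Still for non-singular systems of prime period, the same method gives the exact orbit length of every initial state, whether or not a Floquet transform exists.
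\end{abstract}

Category : cs.SY, math.DS

\section{Introduction}
\label{sec:intro}
Feedback shift registers (FSRs) are a standard source of pseudorandom sequences in Cryptography and Communication, and a designer needs to know their periods. Anantharaman and Sule \cite{AS} studied a periodic FSR (PFSR) in which a master register, running on a cycle, supplies the feedback coefficients of a linear slave register. For a master cycle of prime length, and under two conditions described below, their main theorem reduces the orbit length of the slave to that of a shift invariant linear system, for which a complete theory is available \cite{Gill}. The purpose of this paper is to prove that theorem in a few lines from the definitions.

\subsection{Background of periodic finite state systems}
Let $\ff$ be a finite field. The slave register is an instance of a \emph{periodic finite state system} (PFSS) of period $N$,
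\begin{equation}
\label{eq:PFSS}
x(k+1)=A(k)x(k),\qquad A(k+N)=A(k),\qquad k\geq 0,
\end{equation}
with states in $\ff^n$. The PFSS is \emph{non-singular} if every $A(k)$ is invertible. Its \emph{monodromy matrix} and the subspace on which its matrices agree are
\[
\Phi=A(N-1)\cdots A(1)A(0),\qquad
\kmA=\{v\in\ff^n : A(0)v=A(1)v=\cdots=A(N-1)v\}.
\]

An integer $m\geq1$ is \emph{a period} of a sequence $x$ if $x(k+m)=x(k)$ for all $k\geq0$. The least period is the \emph{orbit length}. By division with remainder, the periods are exactly the positive multiples of the orbit length. The orbit length of a vector $v$ \emph{under} an invertible matrix $B$ is that of the sequence $B^kv$, namely the least $r\geq1$ with $B^rv=v$.

\subsection{Formulation of the problem and earlier work}
A Floquet transform is a periodic change of coordinates $\tx(k)=P(k)x(k)$ which makes (\ref{eq:PFSS}) shift invariant. The main theorem of \cite{AS}, numbered 5.2 there, concerns a non-singular PFSS of prime period $N$ which has such a transform. It states that if $x(0)\notin\kmA$ and $\tx$ has orbit length $T$, then $x$ has orbit length $\lcm(T,N)$.

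The only earlier proof known to us is the original one. It first shows that all solutions are periodic (Propositions 2.1--2.3). It then proves separately that the orbit length is a multiple of $N$ (Theorem 3.1, Corollary 3.2), a divisor of $\lcm(T,N)$ (Theorem 5.1) and a multiple of $T$ (Lemma 5.4). It treats fixed points on their own (Corollary 3.1, Lemma 5.3) and concludes by examining three cases for $T$.

We determine the set of all periods instead of estimating the least one. Two ingredients of \cite{AS} remain and are proved afresh: the residue argument of its Theorem 3.1, reduced here to one line, and the cancellation of $P(k)$ across a multiple of $N$. The cancellation is used once, as an equivalence. It then gives periodicity, the upper bound and the lower bound together, and neither fixed points nor cases need attention.

Related ideas are familiar for periodic difference equations. Periods of solutions are compared with those of the map over one period by AlSharawi, Angelos, Elaydi and Rakesh \cite{AAER}, and the reduction of linear systems by sampling is developed by Zaballa and Gracia \cite{ZG}. That two alternating maps must agree along an orbit of odd period is used by C\'anovas, Linero and Soler \cite{CLS}. Solutions of linear systems with period coprime to $N$ are studied in \cite{BD} under the name of strongly irregular solutions.

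The paper is arranged as follows. Section \ref{sec:Floquet} recalls the Floquet transform and section \ref{sec:main} contains the proof of the theorem. Section \ref{sec:noFloquet} shows that for a non-singular PFSS of prime period, orbit lengths can be found without the transform and without the condition on $x(0)$. Section \ref{sec:examples} gives numerical examples.

\section{Floquet Theory for PFSS}
\label{sec:Floquet}

\begin{definition}
A \emph{Floquet transform} of (\ref{eq:PFSS}) is a sequence of invertible matrices $P(k)$ with $P(k+N)=P(k)$ such that $\tA=P(k+1)A(k)P(k)^{-1}$ is independent of $k$. The sequence $\tx(k)=P(k)x(k)$ then solves the \emph{equivalent system} $\tx(k+1)=\tA\tx(k)$.
\end{definition}

In \cite{AS} the transform and the initial state may lie over a finite extension of the field of coefficients. We cover this by taking $\ff$ to be that extension, which alters neither the periods of a solution nor whether a given state lies in $\kmA$.

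Only the definition is used in section \ref{sec:main}. For completeness we also prove the existence criterion \cite[Theorem 4.1]{AS}, by the classical closed formula for the transform (see \cite[Section 3.4]{Elaydi}, and \cite{VanD} for singular systems in characteristic zero).

\begin{proposition}
\label{prop:Floquet}
A non-singular PFSS of period $N$ has a Floquet transform over $\ff$ iff $\Phi$ has an $N$-th root over $\ff$.
\end{proposition}
\begin{proof}
Put $S(0)=I$ and $S(k)=A(k-1)\cdots A(0)$, so that $S(k+N)=S(k)\Phi$. The equations $P(k+1)A(k)=\tA P(k)$, $k\geq0$, are equivalent to $P(k)=\tA^kP(0)S(k)^{-1}$, $k\geq 0$. For a Floquet transform, $P(N)=P(0)$ thus gives $\Phi=(P(0)^{-1}\tA P(0))^N$. Conversely, if $\tA^N=\Phi$, then $P(k)=\tA^kS(k)^{-1}$ is invertible and $P(k+N)=\tA^k\Phi\Phi^{-1}S(k)^{-1}=P(k)$.
\end{proof}

\section{Orbit lengths of PFSS with Floquet transform}
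\label{sec:main}

\begin{theorem}[Anantharaman and Sule \cite{AS}]
\label{thm:main}
Consider a non-singular PFSS of prime period $N$ with a Floquet transform $P(k)$, and a solution $x$ with $x(0)\notin\kmA$. If $\tx(0)=P(0)x(0)$ has orbit length $T$ in the equivalent system, then $x$ is periodic with orbit length $\lcm(T,N)$.
\end{theorem}
\begin{proof}
If $m$ is a period of $x$, then for all $j\geq0$
\begin{equation}
\label{eq:one}
A(jm)x(0)=A(jm)x(jm)=x(jm+1)=x(1).
\end{equation}
This forces $N\mid m$, since otherwise $jm$ runs through all residues modulo the prime $N$ and (\ref{eq:one}) puts $x(0)$ in $\kmA$. Now for any positive multiple $m$ of $N$ we have $P(k+m)=P(k)$, so for all $k\geq0$
\begin{equation}
\label{eq:two}
\tx(k+m)-\tx(k)=P(k)\bigl(x(k+m)-x(k)\bigr).
\end{equation}
As $P(k)$ is invertible, such an $m$ is a period of $x$ iff it is a period of $\tx$, that is, iff $T\mid m$. Hence the periods of $x$ are exactly the positive common multiples of $N$ and $T$.
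\end{proof}

The proof of the main theorem is now complete. The rest of the paper draws further consequences from it.

\begin{remark}
The two identities also give the orbit length theorems of \cite{AS} for arbitrary $N$. Identity (\ref{eq:two}) needs no condition on $N$ or $x(0)$. So whenever a Floquet transform exists, the orbit length $L$ of $x$ satisfies
\[
\lcm(L,N)=\lcm(T,N),
\]
which sharpens the divisibility $L\mid\lcm(T,N)$ of \cite[Theorem 5.1]{AS}. Identity (\ref{eq:one}) needs no transform, and started at time $i$ it reads
\begin{equation}
\label{eq:shift}
A(i+jm)x(i)=x(i+1)\qquad(j\geq0).
\end{equation}
So if $x$ has a period $m$ coprime to $N$, then every $x(i)$ lies in $\kmA$. This is \cite[Theorem 3.1]{AS}.
\end{remark}

\section{Orbit lengths of PFSS without Floquet transform}
\label{sec:noFloquet}
The transform served above only to decide which multiples of $N$ are periods. The monodromy matrix can decide this directly, so neither a matrix root nor a field extension is required.

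\subsection{PFSS with prime period}
The next theorem also covers the initial states in $\kmA$, for which \cite{AS} gives only the bound $L\mid\lcm(T,N)$.

\begin{theorem}
\label{thm:all}
Let $x$ be any solution of a non-singular PFSS of prime period $N$ on $\ff^n$.
\begin{enumerate}
\item If one of $x(0),\ldots,x(n-1)$ lies outside $\kmA$, then $x$ has orbit length $Nr$, where $r$ is the orbit length of $x(0)$ under $\Phi$.
\item Otherwise the orbit length of $x$ is that of $x(0)$ under $A(0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case (\ref{eq:shift}) shows that no period is coprime to $N$, so every period has the form $jN$. The sequences $x(k+jN)$ and $x(k)$ satisfy the same recursion, hence they coincide iff $x(jN)=x(0)$. Since $x(jN)=\Phi^jx(0)$, this holds iff $r\mid j$.

In the second case put $B=A(0)$. Every $A(k)$ agrees with $B$ on $\kmA$, so $B^kx(0)=x(k)\in\kmA$ for $k<n$. By the Cayley--Hamilton theorem every $B^kx(0)$ is a linear combination of these $n$ vectors, and so lies in $\kmA$. Induction on $k$ now gives $x(k)=B^kx(0)$ for all $k$.
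\end{proof}

\subsection{Algorithm}
Algorithm \ref{algo} restates theorem \ref{thm:all}. It makes a single call to the shift invariant theory \cite{Gill}, over the field in which the system and its initial state are given.

\begin{algorithm}[ht]
\caption{Exact orbit length in a non-singular PFSS with prime $N$}
\label{algo}
\begin{algorithmic}[1]
\Procedure{OrbitLength}{$A(0),\ldots,A(N-1),x(0)$}
\State Compute $x(1),\ldots,x(n-1)$ from (\ref{eq:PFSS})
\If{$A(j)x(i)=A(0)x(i)$ for all $0\leq i<n$ and $0\leq j<N$}
\State \Return the orbit length of $x(0)$ under $A(0)$
\Else
\State \Return $N$ times the orbit length of $x(0)$ under $\Phi$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Numerical Examples}
\label{sec:examples}
We apply theorem \ref{thm:all} to three systems taken from \cite{AS}.

\subsection{A Fibonacci PFSR over $\ff_2$}
Here $N=3$ and
\[
A(k)=\begin{bmatrix}0&1&0\\0&0&1\\1&y_1(k)&y_2(k)\end{bmatrix},\qquad
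\Phi=\begin{bmatrix}1&1&1\\0&1&1\\0&1&0\end{bmatrix},
\]
where $(y_1,y_2)$ cycles through $(1,1),(1,0),(0,1)$. The only non-zero vector of $\kmA$ is $[1,0,0]^\top$, and $A(0)$ sends it out of $\kmA$. So every non-zero solution has orbit length $3r$. We have $\Phi^3=I$, and $[1,0,0]^\top$ is the only non-zero vector fixed by $\Phi$. This state therefore has orbit length $3$, and the other six non-zero states have orbit length $9$. These values agree with \cite{AS}, where the calculation passes through a cube root of $\Phi$ over $\ff_{64}$.

\subsection{A Galois PFSR over $\ff_5$}
Here $N=3$ and
\[
A(k)=\begin{bmatrix}y_1(k)&1&0\\y_2(k)&0&1\\1&0&0\end{bmatrix},\qquad
\Phi=\begin{bmatrix}2&0&2\\2&0&4\\0&1&1\end{bmatrix},
\]
where $(y_1,y_2)$ cycles through $(2,3),(1,3),(2,4)$. The subspace $\kmA$ consists of the vectors $[0,b,c]^\top$, which are sent to $[b,c,0]^\top$. So every non-zero solution has one of $x(0),x(1),x(2)$ outside $\kmA$. The characteristic polynomial of $\Phi$ is $(z-1)^3$, hence $\Phi^5=I$, and the fixed space of $\Phi$ is spanned by $[3,0,1]^\top$. The four non-zero multiples of this vector have orbit length $3$, as in
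\[
[3,0,1]^\top\to[1,0,3]^\top\to[1,1,1]^\top\to[3,0,1]^\top,
\]
and the other $120$ non-zero states have orbit length $15$. The four short orbits are missed in \cite[Section 6.2]{AS}, where the matrix printed as a cube root of $\Phi$ is upper triangular and so cannot be one.

\subsection{A PFSS with no Floquet transform}
Over $\ff_2$ take $N=2$ and
\[
A(0)=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad
A(1)=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
\Phi=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
As noted in \cite[Section 4.2]{AS}, $\Phi$ has no square root in characteristic $2$, so by proposition \ref{prop:Floquet} there is no Floquet transform. Theorem \ref{thm:all} still applies. The only non-zero vector of $\kmA$ is $[1,0]^\top$. It is sent out of $\kmA$ by $A(0)$ and is fixed by $\Phi$, so its orbit length is $2$. The other two non-zero states are exchanged by $\Phi$ and have orbit length $4$.

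\section{Conclusion}
For a non-singular PFSS of prime period $N$, an initial state outside $\kmA$ admits only multiples of $N$ as periods, and a Floquet transform preserves which multiples of $N$ are periods. Each of these facts is one identity, and together they prove the theorem of Anantharaman and Sule. Using the monodromy matrix in place of the transform, and the Cayley--Hamilton theorem for solutions that stay in $\kmA$, gives the orbit length of every solution of such a system without extending the field.

\begin{thebibliography}{9}

\bibitem{AS}
R.~Anantharaman and V.~Sule, ``Analysis of periodic feedback shift registers,'' arXiv:1904.11794, 2019.

\bibitem{Gill}
A.~Gill, \emph{Linear Sequential Circuits: Analysis, Synthesis, and Applications}. McGraw-Hill, 1966.

\bibitem{AAER}
Z.~AlSharawi, J.~Angelos, S.~Elaydi, and L.~Rakesh, ``An extension of Sharkovsky's theorem to periodic difference equations,'' \emph{J. Math. Anal. Appl.}, vol.~316, pp.~128--141, 2006.

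\bibitem{ZG}
I.~Zaballa and J.~M.~Gracia, ``On difference linear periodic systems I. Homogeneous case,'' \emph{Aplikace matematiky}, vol.~28, no.~4, pp.~241--248, 1983.

\bibitem{CLS}
J.~S.~C\'anovas Pe\~na, A.~Linero Bas, and G.~Soler L\'opez, ``Computing odd periods of alternating systems of affine circle maps,'' arXiv:1909.13614, 2019.

\bibitem{BD}
M.~S.~Belokursky and A.~K.~Demenchuk, ``The condition of the absence of strongly irregular periodic solutions of the system of two linear discrete periodic equations'' (in Russian), \emph{Problems of Physics, Mathematics and Technics}, no.~3(36), pp.~67--69, 2018.

\bibitem{Elaydi}
S.~Elaydi, \emph{An Introduction to Difference Equations}, 3rd ed. Springer, 2005.

\bibitem{VanD}
P.~Van Dooren and J.~Sreedhar, ``When is a periodic discrete-time system equivalent to a time-invariant one?'' \emph{Linear Algebra Appl.}, vol.~212/213, pp.~131--151, 1994.

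\end{thebibliography}

\end{document}
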